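# Priors on regression coefficients that reproduce BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model weights computed from the Bayesian Information Criterion (BIC) are routinely reported as posterior probabilities, although the approximation behind them has an error of constant order. We determine when a genuine prior makes them correct. In normal linear models with $n$ observations, $p$ predictors and unknown variance, we construct a prior whose posterior model probabilities are within $O\{(p+\log n)^2/n\}$ of the BIC weights, for every design and every data set. For $p$ above a power of $\log n$, no prior can do better in order on all designs and lists of models. Thus BIC is uniformly Bayesian if and only if $p=o(\sqrt n)$. We also locate the threshold when $R^2$ is kept away from 1, show that the same thresholds hold for the restricted type II maximum likelihood procedure of Peña and Berger, and give a version of the prior with closed-form Bayes factors. Finally, every conventional prior that reproduces BIC in growing dimension converges to the normal unit-information prior.

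## 1 Introduction

This article asks when the weights produced by BIC (Schwarz, 1978) are the posterior probabilities of an actual Bayesian. The usual practice is to multiply $\exp(-\mathsf{BIC}/2)$ by a prior model probability, normalize, and report the result as a probability (Raftery, 1995; Sala-i-Martin et al., 2004). Schwarz's expansion does not justify this, since its $O(1)$ remainder can move a probability from 0.1 to 0.9.

The question is suggested by Peña and Berger (2017), who looked for a middle ground between conventional priors and BIC. They fitted the prior covariance by restricted type II maximum likelihood (type II ML) and obtained answers very near those of BIC. They read this as a justification of BIC. The cost was a prior that depends on the data and fails two of the criteria of Bayarri et al. (2012). We show that this cost can be avoided when $p=o(\sqrt n)$, and that for larger $p$ it cannot be avoided in general.

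Earlier justifications of BIC are local, depend on the data, or concern only the selected model.

- Kass and Wasserman (1995) obtain an $O_p(n^{-1/2})$ error under a unit-information prior, for two nested models and estimates close to the null value.
- Raftery (1995) centers the prior at the maximum likelihood estimate.
- Casella et al. (2009) show that intrinsic Bayes factors share the asymptotic behavior of BIC.
- George and Foster (2000) match the ranking of models when the variance is known.
- For unknown variance, some priors make the Bayes factor an exact power of $1-R^2$ (Kiefer and Schwartz, 1965; Maruyama and George, 2011), and selection rules of this type are admissible (Takada, 1982). The power is smaller than that of BIC and the constants differ, so the probabilities do not match.

On the negative side, Stone (1979) and Berger et al. (2003) show that BIC and natural Bayes factors disagree in ANOVA with $p$ proportional to $n$. We know of no earlier approximation of the BIC weights that is uniform over all data, and of no lower bound that covers all priors.

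Section 2 constructs the priors, Section 3 gives the lower bounds, and Section 4 identifies the limiting prior. Section 5 concludes. Proofs are in the supplementary material that follows the references.

## 2 Reproducing BIC in normal linear models

### 2.1 Derivation of the prior

Consider a finite list of models
$$\mathcal M_i:\quad Y=X_0\beta_0+X_i\beta_i+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n).$$
Here $X_0$ has $p_0$ columns, $X_i$ has $p_i\le p$ columns, $(X_0,X_i)$ has full column rank, and $X_0'X_i=0$. We assume $p\ge1$, $n\ge3$ and $N:=n-p_0>p$. The prior model probabilities are $\rho_i>0$, and $L=\max_i\log(1/\rho_i)$. With equal probabilities on any list of subsets of $p$ predictors, $L\le p\log2$.

Let $R_i^2$ be the coefficient of determination of $\mathcal M_i$ after adjusting for $X_0$. The BIC weights are
$$\mathbb P_{\mathsf{BIC}}(\mathcal M_i\mid Y)\propto\rho_iB_i,\qquad B_i=n^{-p_i/2}(1-R_i^2)^{-n/2}.$$
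We write
$$\tau=\frac{\log n}{n},\qquad \nu=p+\log n,\qquad x_i=-\log(1-R_i^2),\qquad \ell_i=\log B_i=\frac n2(x_i-p_i\tau).$$
The constants $c,C>0$, and those in $O(\cdot)$, depend only on $p_0$ unless stated otherwise.

A prior is **genuine** if it has one of two forms:

- it is a proper distribution for $(\beta_0,\beta_i,\sigma^2)$ under each model; or
- it is the right-Haar prior $\pi(\beta_0,\sigma^2)\propto1/\sigma^2$, combined under each model with an independent proper distribution for $\beta_i/\sigma$.

It may depend on $n$, the design and the list, but not on $Y$. A prior of the second form is **conventional** if the law of $X_i\beta_i/\sigma$ is spherically symmetric in the column space of $X_i$ and depends on the model only through $p_i$. Examples are $g$-priors, the Zellner–Siow prior and hyper-$g$ priors (Liang et al., 2008).

For $1\le T<\infty$, let $\mathcal Y_T$ be the set of data with $1-R_i^2\ge1/T$ for all $i$. Let $\mathcal Y_\infty$ be the union of these sets. We measure the disagreement with BIC by
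$$d_T(\pi)=\sup_{Y\in\mathcal Y_T}\big\|\mathbb P_\pi(\cdot\mid Y)-\mathbb P_{\mathsf{BIC}}(\cdot\mid Y)\big\|_{\mathrm{TV}},$$
where both sides use the same $\rho_i$. This last requirement matters. BIC is essentially the formal answer under a flat prior, but truncating that prior far out changes the prior model probabilities drastically.

**Example 1** (A large common effect). Take two orthogonal predictors. Send the first estimated coefficient to infinity, keeping the second and the residuals fixed. The BIC odds of $\{1,2\}$ against $\{1\}$ do not change, and they can be as large as we like. Under the $g$-prior with $g=n$ the odds tend to $(n+1)^{-1/2}$, so $d_\infty\ge1-(n+1)^{-1/2}$. The Zellner–Siow Bayes factors grow like $(1-R_i^2)^{-(N-p_i-1)/2}$, so there the odds tend to 0 and $d_\infty=1$. This is the conditional Lindley paradox of Som et al. (2014).

The remedy is to give all models the same polynomial tail. Put
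$$\Phi(s)=-\tfrac12(e^s-1)-\tfrac\tau2(e^s-1)^2\qquad\text{for } s\le\log(1+8\nu),$$
and continue $\Phi$ linearly with the same slope. Let $\pi^*$ be the conventional prior that gives the coefficients of a model of size $k$ the density
$$\pi^*(\beta_i\mid\sigma^2)\propto h_k(Q):=\exp\Phi\{\log(1+Q)-k\tau\},\qquad Q=\frac{\|X_i\beta_i\|^2}{n\sigma^2}.$$
The final slope of $\Phi$ is below $-4\nu$, so this density is proper. The unit-information prior corresponds to $h_k(Q)=e^{-Q/2}$.

**Theorem 1.** *If $\nu\le c\sqrt n$, then for every design, every $Y\in\mathcal Y_\infty$ and every pair of models, the Bayes factors of $\pi^*$ satisfy*
$$\big|\log\mathsf{BF}_{ij}-(\ell_i-\ell_j)\big|\le\frac{C\nu}{n}\big(\nu+|\ell_i-\ell_j|\big).$$
*For all $n$ and $p$,*
$$d_\infty(\pi^*)\le C\,\frac{\nu(\nu+L)}{n}.$$

The prior does not depend on the $\rho_i$, and the total number of predictors does not enter. So the theorem also covers extended BIC (Chen and Chen, 2008). With models of size at most $p$ drawn from $P\ge n$ predictors, $L=O(p\log P)$, and the weights are uniformly Bayesian when $p^2\log P=o(n)$.

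### 2.2 Model uncertainty and selection

At the cost of a logarithm, the Bayes factors can be had in closed form. Under a model of size $k$, use the $g$-prior with $1+g=n/\lambda$, where
$$\lambda\sim\frac1{Z_k}\Big\{\delta_1+\frac1n\lambda^{(p-k)/2}\,\mathbf 1_{(0,1)}(\lambda)\,d\lambda\Big\},\qquad Z_k=1+\frac{2}{n(p-k+2)}.$$
Call this prior $\pi^\dagger$. It is the $g$-prior with $g=n-1$, plus a heavy tail of mass at most $1/n$. Cancelling the factor $(1+g)^{-k/2}$ is an idea related to Dellaportas et al. (2012), who do it through the model probabilities.

**Proposition 1.** *With $q_i=R_i^2/(1-R_i^2)$, the null-based Bayes factors of $\pi^\dagger$ are*
$$\mathsf{BF}_{i0}=\frac{n^{-p_i/2}(1-R_i^2)^{-N/2}H(q_i)}{Z_{p_i}},\qquad H(q)=\Big(1+\frac qn\Big)^{-N/2}+\frac1n\int_0^1\lambda^{p/2}\Big(1+\frac{\lambda q}n\Big)^{-N/2}d\lambda .$$
*For every design and every $T\in[1,\infty]$,*
$$d_T(\pi^\dagger)\le C\min(\nu,T)\,\frac{p\log n+L}{n}.$$

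The integral is an incomplete beta function, up to a power of $q$. The prior has all the properties examined by Peña and Berger.

1. **Propriety and invariance** hold as for any proper mixture of $g$-priors.
2. **Model selection consistency** for fixed $p$ follows from Proposition 1 whenever BIC is consistent.
3. **Information consistency** holds when $N>p+2$, because $\mathsf{BF}_{i0}$ grows like $q_i^{(N-p-2)/2}$.
4. **Intrinsic consistency** holds because the mass at $g=n-1$ tends to 1.
5. **Predictive matching** holds because every $g$-prior gives $\mathsf{BF}_{i0}=1$ when $n=p_0+p_i$.

The next result turns the similarity between type II ML and BIC into a uniform bound.

**Proposition 2.** *The posterior model probabilities of the restricted type II ML procedure of Peña and Berger are within $C(p\log n+L)/n$ of the BIC weights in total variation, for every design and every $Y\in\mathcal Y_\infty$.*

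Table 1 summarizes the comparison. Apart from its last row and last column, it is taken from their article.

| | Type II ML | $g=n$ | Zellner–Siow | $\pi^\dagger$ |
|---|---|---|---|---|
| Proper and invariant | yes | yes | yes | yes |
| Model selection consistency | yes | yes | yes | yes |
| Information consistency | yes | no | yes | yes |
| Intrinsic consistency | no | yes | yes | yes |
| Predictive matching | no | yes | yes | yes |
| Closed form | yes | yes | no | yes |
| Uniformly close to BIC | yes | no | no | yes |

*Table 1: Properties of the procedures for fixed $p$ and large $n$.*

## 3 High-dimensional regression

The error $p^2/n$ has a simple interpretation. Making a nearly flat prior proper in $p$ dimensions uses up about $p$ residual degrees of freedom, which multiplies log Bayes factors by roughly $1-p/n$. Meanwhile, one model can be tied with a group of $e^{cp}$ models, each worse by $cp$ on the log scale. The tie then shifts by an amount of order $p^2/n$.

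For conventional priors this happens in ordinary all-subsets regression.

**Theorem 2.** *Let $p\ge12$ and $n\ge1600$. There is a design with $p$ linearly independent predictors such that, with equal probabilities on all $2^p$ subsets, every conventional prior satisfies*
$$d_\infty(\pi)\ge c\min(1,p^2/n).$$

A prior that is tailored to the design, or treats large and small coefficients differently, might hope to do better. To address this, define
$$D(n,p,T)=\sup\ \inf_\pi\ d_T(\pi).$$
The supremum is over designs with $p$ linearly independent predictors and over lists of their subsets with equal probabilities. The infimum is over all genuine priors.

**Theorem 3.** *Fix $0<\delta\le1/2$. If $n\ge n_0(\delta,p_0)$ and $p,T\ge(\log n)^8$, then*
$$D(n,p,T)\ge c\,\delta\min\Big\{1,\ \frac{p\min(p,T^{1-\delta})}{n}\Big\}.$$

Combining the upper and lower bounds gives our main conclusion.

**Corollary 1.**

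*(a) For large $n$ and $p\ge(\log n)^8$,*
$$D(n,p,\infty)\asymp\min(1,p^2/n).$$

*(b) $D(n,p,\infty)\to0$ if and only if $p=o(\sqrt n)$.*

*(c) Let $p=\lfloor n^\alpha\rfloor$ and $T=n^\beta$, with $0<\alpha<1$ and $\beta>0$. Then $D(n,p,T)\to0$ if $\alpha+\min(\alpha,\beta)<1$, and $D(n,p,T)$ is bounded away from 0 if $\alpha+\min(\alpha,\beta)>1$.*

*(d) Statements (b) and (c) remain true with the type II ML probabilities in place of the BIC weights.*

The $\sqrt n$ threshold therefore comes from data with $1-R^2$ as small as about $1/p$. These are the data that a unit-information prior predicts for a model with $p$ predictors. If $R^2$ stays bounded away from 1, Proposition 1 allows $p=o(n/\log n)$.

## 4 Recovering the unit-information prior

Our priors are both close to the normal unit-information prior. The last result shows that this is forced, and so gives a converse to Kass and Wasserman (1995).

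**Theorem 4.** *Let $p=p_n\to\infty$. Suppose that conventional priors $\pi_n$ satisfy $d_\infty(\pi_n)\to0$, uniformly over designs and over lists of two equally probable models. Then, for a model of any fixed size $k\ge1$,*
$$\frac{(X_i'X_i)^{1/2}\beta_i}{\sigma\sqrt n}\ \Longrightarrow\ N_k(0,I_k)\qquad\text{under }\pi_n .$$

The only freedom is thus in a vanishing fraction of the prior mass. Example 1 shows that this fraction cannot be dropped.

## 5 Conclusions

For $p=o(\sqrt n)$, BIC weights and the type II ML probabilities are, up to a uniformly vanishing error, the posterior probabilities of a single prior that does not depend on the data. Any decision about the model that is optimal under those weights, for a bounded loss, is nearly Bayes at every data set. For larger $p$ there are problems in which no genuine prior agrees with them.

Some cases remain open. Both lower bounds use highly correlated predictors, and orthogonal designs may allow larger $p$. For the list of all subsets, our lower bound covers conventional priors only; the bound for arbitrary priors uses a specially chosen list. For finite $T$, the bounds leave a gap of $T^\delta\log n$.

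## Supplementary material

### S1 Preliminaries

**Lemma 1.** *Let $w_i\propto\rho_ie^{\ell_i}$ and $w_i'\propto\rho_ie^{\ell_i+r_i}$. Suppose $|r_i-r_j|\le a+b|\ell_i-\ell_j|$ for all $i,j$, with $b\le1/2$. Then $\|w-w'\|_{\mathrm{TV}}\le2a+2bL$.*

*Proof.* Let $j$ maximize $\ell_j$. For $0\le t\le1$ let $w_i^t\propto\rho_ie^{\ell_i+tr_i}$, with expectation $E_t$. Keeping only term $j$ of the normalizing sum gives
$$0\le\mathrm{KL}(w^t\|\rho)\le E_t[\ell-\ell_j+t(r-r_j)]+L\le-\tfrac12E_t[\ell_j-\ell]+a+L.$$
Hence $E_t[\ell_j-\ell]\le2(a+L)$, and
$$\tfrac12\sum_i|\partial_tw_i^t|=\tfrac12E_t|r-E_tr|\le E_t|r-r_j|\le a+2b(a+L).$$
Integrate over $t$. ∎

In each application below, the asserted bound is trivial when $b>1/2$.

**Reduction to the sphere.** Let $u$ be the residual of $Y$ on $X_0$, scaled to unit length. It lies on the unit sphere of an $N$-dimensional space, and the BIC weights depend only on $u$. For a genuine prior, the density of $u$ under $\mathcal M_i$, relative to the uniform law, is
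$$f_i(u)=E\exp\{\sqrt S\,\mu'u-\|\mu\|^2/2\}.$$
Here $\mu=X_i\beta_i/\sigma$ follows the prior and $S\sim\chi^2_N$ is independent of it. Thus:

- $0<f_i\le(1-R_i^2)^{-N/2}$;
- $f_i$ depends on $u$ only through $X_i'u$;
- $f_i$ has mean 1 under the uniform law, and $f_i\equiv1$ for the null model.

For right-Haar priors, direct integration gives $\mathsf{BF}_{i0}=f_i(u)$. For proper priors, the probabilities proportional to $\rho_if_i(u)$ are an average of $\mathbb P_\pi(\cdot\mid Y)$ over data with the given $u$. In both cases they are within $d_T(\pi)$ of the BIC weights on $\mathcal Y_T$.

Consequently, suppose $\varepsilon=d_T(\pi)\le1/28$, and two sets of models each have BIC weight at least $1/14$ at $u$. Then
$$\text{their odds under }(\rho_if_i(u))\ \ge\ \kappa\times\text{their BIC odds},\qquad \kappa=\frac{1-14\varepsilon}{1+14\varepsilon}\ge e^{-42\varepsilon}.\tag{1}$$

Under the uniform law, $R^2$ for a model of size $k$ is $\mathrm{Beta}(k/2,(N-k)/2)$. It is independent of the direction of the projection of $u$ on the model, which is uniform. The density of $x$ is
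$$\varphi_k(x)=\frac{(1-e^{-x})^{k/2-1}e^{-(N-k)x/2}}{\mathrm B(k/2,(N-k)/2)},$$
so
$$e^{\ell}\varphi_k(x)=\frac{n^{-k/2}(1-e^{-x})^{k/2-1}e^{(k+p_0)x/2}}{\mathrm B(k/2,(N-k)/2)}.\tag{2}$$

### S2 Proof of Theorem 1

Assume $\nu\le c\sqrt n$ with $c$ small, which also forces $n$ to be large. Otherwise the bound on $d_\infty$ is trivial. Then $\Phi$ is continuously differentiable, $|\Phi'|\le C\nu$, and $|\Phi''|\le C\nu$ except at the junction. Fix a model of size $k\ge1$, and put $q=e^x-1$.

Integrating out the parameters gives
$$\mathsf{BF}_{i0}=\frac{n^{-k/2}e^{Nx/2}\,E\,h_k(Q)}{A_k},\qquad A_k=\int_0^\infty\frac{h_k(Q)\,Q^{k/2-1}}{2^{k/2}\Gamma(k/2)}\,dQ.\tag{3}$$
In the expectation, $nQ=(\sqrt{qS}+\xi_1)^2+\xi_2^2+\dots+\xi_k^2$, with $S\sim\chi^2_N$ and $\xi\sim N_k(0,I)$ independent.

*Step 1: the expectation.* Let $\Delta=\log(1+Q)-x$. The map $y\mapsto\log(1+y^2/n)$ is $n^{-1/2}$-Lipschitz, so
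$$|\Delta|\le V:=|\log(S/n)|+|\xi_1|/\sqrt n+\|\xi\|^2/n.$$
For each fixed $t$, the quantity $Ee^{t\sqrt nV}$ is bounded for large $n$. This follows from Stirling's formula for $E(S/n)^{\pm t\sqrt n}$ and from $k\le\sqrt n$. Hence $E[V^2e^{C\nu V}]=O(1/n)$.

Also,
$$Ee^\Delta=1+\frac{k-qp_0}{n(1+q)}=1+O(\nu/n).$$
Since $|e^\Delta-1-\Delta|\le V^2e^V$, it follows that $E\Delta=O(\nu/n)$. Taylor's theorem now gives, with $s=x-k\tau=2\ell/n$,
$$E\,e^{\Phi(s+\Delta)-\Phi(s)}=1+\Phi'(s)E\Delta+O\big(\nu^2E[V^2e^{C\nu V}]\big)=1+O(\nu^2/n).$$
Thus $\log Eh_k(Q)=\Phi(2\ell/n)+O(\nu^2/n)$, uniformly in $x$.

*Step 2: the normalizing constant.* The junction of $h_k$ is at some $Q_0\in[8\nu,10\nu]$. For $Q\le Q_0$,
$$(1+Q)e^{-k\tau}-1=Q-k\tau Q+O(k\tau+k^2\tau^2\nu).$$
Both $k\tau$ and $\tau^2\nu^3$ are $O(\nu^2/n)$. Therefore $\log h_k=\log\tilde h+O(\nu^2/n)$ on $[0,Q_0]$, where
$$\tilde h(Q)=\exp\{-Q/2-\tau Q(Q-k)/2\}.$$

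At $Q_0$, both $h_k$ and $\tilde h$ are at most $Ce^{-Q_0/2}$. Beyond it, both decrease at least as fast as $Q^{-3\nu}$. Using $y^a\le\Gamma(a+1)e^y$ with $y=Q_0/4$, each contributes at most
$$C\frac{(Q_0/2)^{k/2}e^{-Q_0/2}}{\Gamma(k/2+1)}\le C2^{k/2}e^{-Q_0/4}\le Ce^{-\nu}\le C/n$$
to the integral in (3) from $Q>Q_0$.

With $\tilde h$ in place of $h_k$, that integral equals $E\exp\{-\tau W(W-k)/2\}$, where $W\sim\chi^2_k$. By Jensen's inequality this is at least $e^{-k\tau}$. Since $W(W-k)\ge k(W-k)$, it is at most
$$e^{\tau k^2/2}(1+\tau k)^{-k/2}\le e^{\tau^2k^3/4}.$$
Hence $\log A_k=O(\nu^2/n)$.

*Step 3: conclusion.* We have $p_0x/2=p_0\ell/n+O(k\tau)$. So (3) gives
$$\log\mathsf{BF}_{i0}=\ell_i+\Psi(\ell_i)+O(\nu^2/n),\qquad \Psi(\ell)=\Phi(2\ell/n)-p_0\ell/n.$$
This also holds for the null model, since $\Psi(0)=0$. The function $\Psi$ is $(C\nu/n)$-Lipschitz, which proves the first claim. Lemma 1 gives the second. ∎

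### S3 Proof of Proposition 1

The $g$-prior with $1+g=n/\lambda$ has Bayes factor
$$n^{-k/2}\lambda^{k/2}(1-R^2)^{-N/2}(1+\lambda q/n)^{-N/2}.$$
Integrating over $\lambda$ gives the formula. It includes the null model, because $H(0)=Z_0$.

Write $H=H_1+H_2/n$, where $H_1=(1+q/n)^{-N/2}$ and $H_2$ is the integral. Clearly $0\le-H'\le H/2$. So $\log H$ has slope at most $(1+q)/2$ in absolute value, as a function of $x=\log(1+q)$.

For a bound that does not grow with $q$, put $y=Nq/\{2(n+q)\}$. Then $-qH_1'=yH_1$, and integration by parts gives $-qH_2'=(p/2+1)H_2-H_1$. Restricting the integral to $[1/2,3/4]$ gives $H_2\ge\frac142^{-p/2}e^{y/4}H_1$. Hence
$$-\frac{qH'}{H}\le y\min\{1,\,4n2^{p/2}e^{-y/4}\}+\frac p2+1\le C\nu .$$

It follows that $\log(\mathsf{BF}_{i0}/B_i)$ is, up to an error of $1/n$, a single function of $x_i$ that is $C\min(\nu,T)$-Lipschitz on $[0,\log T]$. Apply Lemma 1, using
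$$|x_i-x_j|\le p\tau+2|\ell_i-\ell_j|/n.\tag{4}$$
∎

### S4 Proof of Proposition 2

Equation (1) of Peña and Berger states that the type II ML Bayes factor is $(n+1)^{-p_i/2}G(R_i^2)$, where
$$G(r)=\begin{cases}(n+1)^{N/2}\{n(1-r)+1\}^{-N/2},& r\le\frac{n+1}{n+N},\\[2pt] \{(n+1)(N-1)^{N-1}N^{-N}\}^{1/2}\,r^{-1/2}(1-r)^{-(N-1)/2},& r>\frac{n+1}{n+N}.\end{cases}$$
The two branches agree at the junction. With $x=-\log(1-r)$, the derivatives of $\log G$ in $x$ on the two branches are
$$\frac N2-\frac{N}{2\{n(1-r)+1\}}\qquad\text{and}\qquad\frac{N-1}2-\frac{1-r}{2r}.$$
Both lie in $[N/2-1,N/2]$. So $\log(\mathsf{BF}_{i0}/B_i)$ is a single $(1+p_0/2)$-Lipschitz function of $x_i$, up to an error of $p/(2n)$. Apply (4) and Lemma 1. ∎

### S5 Proof of Theorem 2

Let $k=\lfloor\min(p/6,\sqrt n/20)\rfloor\ge2$. We work in the orthogonal complement of $X_0$.

*The design.* Take mutually orthogonal subspaces spanned by:

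- $p-3k$ orthonormal vectors, which we call the base predictors;
- vectors $g_1,\dots,g_k$ whose only linear relation is $\sum_jg_j=0$;
- vectors $g_1',\dots,g_k'$ with the same property;
- orthonormal vectors $e_0,e_1,\dots,e_k$;
- two unit vectors $b,b'$ at an angle $\phi$, where $4-3\cos^2\phi=2^{2k/n}$.

These use $p+1\le N$ dimensions. For a small $\eta>0$, the other $3k$ predictors are
$$v_j=g_j+\eta b,\qquad v_j^\pm=g_j'+\eta b'\pm\eta^2e_j,\qquad j=1,\dots,k.$$
All $p$ predictors are linearly independent.

*The data.* Let $u=\sqrt{1-s}\,u_0+\sqrt s\,u_1$. Here $u_0$ is the normalized sum of the base predictors, and $u_1=(\sqrt3\,b+e_0)/2$. As $s\to0$, subsets that omit a base predictor get vanishing BIC weight.

For the remaining subsets, $1-R^2=s(1-r)$, where $r$ is the squared length of the projection of $u_1$ on the subset's span. Their relative weights do not depend on $s$. As $\eta\to0$, the spans converge, and the limit of $r$ is:

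- $3/4$, if all the $v_j$ are included;
- $(3/4)\cos^2\phi$, if some $v_j$ is missing but at least one of $v_j^\pm$ is included for every $j$;
- $0$ otherwise.

Let $U$ consist of the base predictors and all the $v_j$. Let $\mathcal B$ be the $2^k$ subsets made of the base predictors and exactly one of $v_j^\pm$ for each $j$. All these models have size $K=p-2k$. By symmetry, the members of $\mathcal B$ share the same $R^2$.

By the choice of $\phi$, the set $\mathcal B$ has the same limiting weight as $U$. Relative to $U$, each of the first two types has total limiting weight at most $(1+n^{-1/2})^{2k}\le e^{0.1}$. The third type has at most $2n^{k/2}2^{-n}$.

So we can fix $\eta$ such that, for all small $s$, both $U$ and $\mathcal B$ have weight at least $1/3$. We can also ensure that $\Delta=x_U-x_{\mathcal B}\ge k/n$, because $\Delta$ does not depend on $s$ and its limit is $(2k/n)\log2$.

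*The bound.* For a conventional prior, the Bayes factor of a model of size $K$ is $e^\ell F(x)$ for a single positive function $F$. We may assume $\varepsilon=d_\infty(\pi)\le1/28$. As $s\to0$, $x_{\mathcal B}$ runs through a half-line. So (1) gives
$$F(x+\Delta)\ge\kappa F(x)\qquad\text{for all large }x.$$
The Bayes factor has mean 1 under the uniform law, so (2) gives $\int_1^\infty F(x)e^{Kx/2}dx<\infty$. This forces $\kappa e^{K\Delta/2}<1$. Therefore
$$42\varepsilon\ge\frac{Kk}{2n}\ge c\min(1,p^2/n).$$
∎

### S6 Proof of Theorem 3

Put $k=\lfloor\min(p/6,\,T^{1/(1+\delta)},\sqrt n)\rfloor$. Let $m$ be the largest multiple of $k$ not exceeding $\min(p/6,n/k)$, and let $T_0=k^{1+\delta}\le T$. For large $n$,
$$k\ge(\log n)^5,\qquad m\tau\le\frac{\log n}{k}=o(1),\qquad T_0m^2\tau^2\le\frac{(\log n)^2}{\sqrt k}=o(1).\tag{5}$$
It suffices to prove $\varepsilon:=d_T(\pi)\ge c\delta km/n$ for every genuine prior, on a design and list that we now construct. We may assume $\varepsilon\le1/28$.

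*Step 1: the list.* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{1,2\}^m$ with $\lceil e^{m/8}\rceil$ words at pairwise Hamming distance at least $m/4$. Put
$$\Lambda=\log|\mathcal C|\in[m/8,m/4],\qquad\omega=e^{2\Lambda/n}-1\le m/n.$$

We build two families of models in orthogonal subspaces of dimension $4m$. The first uses $\eta=1/2$ and the second uses $\eta=1/(4T_0)$. Within a family, take orthonormal vectors $b_j,e_{j0},e_{j1},e_{j2}$ for $j\le m$, and set
$$v_{jl}=\sqrt{1-\eta}\,b_j+\sqrt\eta\,e_{jl}.$$
Split $\{1,\dots,m\}$ into $k$ groups of equal size. The family contains the following models:

- a model $U$, whose $k$ predictors are the normalized sums of the $v_{j0}$ over the groups;
- for each $\gamma\in\mathcal C$, a model $V_\gamma$ with the $m$ predictors $v_{j\gamma_j}$.

Each model has orthonormal predictors. The list consists of the null model and the two families, whose models $U$ we call $U^1$ and $U^2$. It uses at most $6m\le p$ linearly independent predictors. The others are chosen arbitrarily, keeping linear independence.

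*Step 2: two data configurations.* Let $\mathcal A$ be the set of unit vectors $a\in\mathbb R^k$ with all $a_g^2\ge1/(2k)$. Its uniform measure is at least $7^{-k}$, because it contains the direction of any Gaussian vector whose squared coordinates all lie in $[1,2]$. Fix $a\in\mathcal A$, and put $\tilde a_j=a_g\sqrt{k/m}$ for $j$ in group $g$. Then $\|\tilde a\|=1$ and $\tilde a_j^2\ge1/(2m)$.

Define $t_d(s)\ge0$ by $1-t_d(s)^2=e^{-2s/n-d\tau}$. A model of size $d$ with $R^2=t_d(s)^2$ has $\ell=s$. For $s\ge0$, write $t=t_m(s)$. Given numbers $t_{jl}\in[0,t]$, the vector
$$z=\sum_j\tilde a_j\Big\{\frac{t}{\sqrt{1-\eta}}\,b_j-\sum_{l=0}^2\frac{t-t_{jl}}{\sqrt\eta}\,e_{jl}\Big\}$$
satisfies $z'v_{jl}=\tilde a_jt_{jl}$. We always take $t_{j0}=t_k(s)$. Then $U$ has coordinate vector $t_k(s)a$ and $\ell=s$. For the other entries we make one of two choices.

- **Configuration $A(s)$.** Take $t_{j1}=t_{j2}=t_m(s-\Lambda)$. Every $V_\gamma$ has coordinate vector $t_m(s-\Lambda)\tilde a$, and their $B_i$ sum to $e^s$.
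- **Configuration $A_\gamma(s)$.** Take $t_{j\gamma_j}=t$, and give the remaining entry the value $\{t^2-8\omega(1-t^2)\}^{1/2}$. Then $V_\gamma$ has coordinate vector $t_m(s)\tilde a$ and $\ell=s$. Any other word differs from $\gamma$ on indices carrying at least $1/8$ of $\|\tilde a\|^2$. So its model has $R^2\le t^2-\omega(1-t^2)$, that is, $\ell\le s-\Lambda$. The $B_i$ of these other models sum to at most $e^s$.

All entries are well defined, because $t^2/(1-t^2)\ge m\tau\ge8\omega$. They also satisfy $t^2-t_{jl}^2\le2m\tau(1-t^2)$.

*Step 3: the configurations are attainable.* We have
$$\|z\|^2\le\frac{t^2}{1-\eta}+\frac3\eta\max_{j,l}(t-t_{jl})^2.$$
In the first family, this is at most $8t^2\le0.16$ when $t^2\le1/50$.

In the second family, suppose $1/100\le t^2\le1-1/T_0$. The first term is at most $t^2+(1-t^2)/2$. Since $t-t_{jl}\le20m\tau(1-t^2)$, the second term is at most $4800\,T_0m^2\tau^2(1-t^2)$. By (5),
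$$\|z\|^2\le t^2+\tfrac34(1-t^2)<1 .$$

When $1/100\le t^2\le1/50$, the sum of the vectors $z$ from the two families also has norm less than 1. In every case we complete the vector to a unit vector $u$, using a direction orthogonal to both families. All listed models have $R^2\le t^2\le1-1/T_0$, so these data lie in $\mathcal Y_T$.

A family that is not used contributes at most $n^{-k/2}+|\mathcal C|n^{-m/2}\le1$ to $\sum_iB_i$. Thus $\sum_iB_i\le5e^s$ in every case. This includes the case where $A(s)$ is used in both families at once.

*Step 4: a chain of comparisons.* Define
$$F_U(s)=e^{-s}f_U(t_k(s)a),\qquad F_\gamma(s)=e^{-s}f_{V_\gamma}(t_m(s)\tilde a),$$
viewing each $f$ as a function of the model's coordinate vector. Within the ranges of Step 3, inequality (1) gives four comparisons. In each, the two sets being compared have BIC weight at least $1/(5e)>1/14$.

| Configuration | Comparison | Conclusion |
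|---|---|---|
| $A(s)$ in family 1, $0\le s\le1$ | $U^1$ with the null model | $F_{U^1}(s)\ge\kappa$ |
| $A_\gamma(s)$ | $V_\gamma$ with $U$ | $F_\gamma(s)\ge\kappa F_U(s)$ |
| $A(s+\Lambda)$ | $U$ with all the $V_\gamma$ | $F_U(s+\Lambda)\ge\kappa\min_\gamma F_\gamma(s)$ |
| $A(s)$ in both families | $U^2$ with $U^1$ | $F_{U^2}(s)\ge\kappa F_{U^1}(s)$ |

The middle two rows give $F_U(s+\Lambda)\ge\kappa^2F_U(s)$ within a family.

Start at any $s\in[0,1]$, where $t^2=o(1)$. Each step of size $\Lambda$ raises $t^2$ by at most $2\Lambda/n=o(1)$. So we can climb in the first family until $t^2\in[1/100,1/50]$, switch by the last row, and continue in the second family.

Let $J$ be the largest integer with $t_m(J\Lambda+1)^2\le1-1/T_0$. Then $J\le8n(\log k)/m$, and
$$F_{U^2}(J\Lambda+s)\ge\kappa^{2J+2}\qquad\text{for all }s\in[0,1],\ a\in\mathcal A.\tag{6}$$

*Step 5: the prior has total mass one.* As $s$ runs through $[0,1]$ in (6), the value of $x$ for $U^2$ covers an interval of length $2/n$. On this interval $e^x\ge T_0/2$, by (5) and the maximality of $J$. Stirling's formula gives
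$$n^{-k/2}/\mathrm B(k/2,(N-k)/2)\ge(c/k)^{k/2}.$$
Since $f_{U^2}$ has mean 1 under the uniform law, (2) and (6) imply
$$1\ge\kappa^{2J+2}\,7^{-k}\,\frac2n\Big(\frac{cT_0}{k}\Big)^{k/2}\ge\kappa^{2J+2}k^{\delta k/4}$$
for $n\ge n_0(\delta,p_0)$. Hence $42\varepsilon(2J+2)\ge(\delta k/4)\log k$, and so $\varepsilon\ge c\delta km/n$. ∎

### S7 Proof of Corollary 1

Parts (a) and (b) follow from Theorems 1 and 3, with $L\le p\log2$. Part (c) follows from Proposition 1 and from Theorem 3 with $\delta$ small.

By Proposition 2, replacing BIC with type II ML changes $D$ by $O(p\log n/n)$. This proves (d) when $p=o(n/\log n)$. For the remaining case of (b), note that a list may ignore predictors. So $D$ is nondecreasing in $p$, and we may replace $p$ by $\min(p,\lfloor\sqrt n\rfloor)$. ∎

### S8 Proof of Theorem 4

Write $f_k(x)$ for the null-based Bayes factor of a model of size $k$. Fix $k,j\ge1$.

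For large $n$, any two values of $R^2$ in $[0,1)$ can occur for disjoint subsets of sizes $k$ and $k+2j$. To see this, give each subset one predictor at the required angle to $u$, and take the rest orthogonal. Comparing two such models with equal BIC gives
$$f_{k+2j}(x+2j\tau)=(1+o(1))f_k(x),\qquad\text{uniformly in }x\ge0.$$

Comparing with the null model shows that a Bayes factor is uniformly $o(1)$ wherever $\ell\le-\frac14\log n$. For size $k+2j$, this covers all arguments up to $\tau/2+2j\tau$. Therefore
$$1=\int f_{k+2j}\varphi_{k+2j}=o(1)+(1+o(1))\int_{\tau/2}^\infty f_k(x)\varphi_k(x)\,\frac{\varphi_{k+2j}(x+2j\tau)}{\varphi_k(x)}\,dx.$$

Let $M_j=2^j\Gamma(k/2+j)/\Gamma(k/2)$ be the $j$th moment of $\chi^2_k$. The ratio in the integral equals
$$\frac{1+o(1)}{M_j}\Big(\frac{1-e^{-x-2j\tau}}{1-e^{-x}}\Big)^{k/2-1}(e^x-e^{-2j\tau})^j .$$
It is uniformly $o(1)$ on $[\tau/2,\sqrt\tau]$. On $[\sqrt\tau,\infty)$ it is uniformly $(1+o(1))q^j/M_j$, where $q=e^x-1$.

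Now $f_k\varphi_k$ is the prior predictive density of $x$ under the model. So $Eq^j\to M_j$ for every $j$. The $\chi^2_k$ law is determined by its moments, and hence $q\Rightarrow\chi^2_k$.

Finally, in orthonormal coordinates for the model, $q=\|\mu+\xi\|^2/W$. Here $\xi\sim N_k(0,I)$ and $W\sim\chi^2_{N-k}$, and $\mu=(X_i'X_i)^{1/2}\beta_i/\sigma$ follows the prior. Thus $\|\mu\|^2/n\Rightarrow\chi^2_k$. Spherical symmetry gives $\mu/\sqrt n\Rightarrow N_k(0,I_k)$. ∎
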